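# Nonlinear Optimal Policies for Indefinite Least Squares Stationary Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the infinite-horizon linear-quadratic regulator with an indefinite cost and no terminal constraint. We show that whenever the optimal cost is finite, it equals the optimal stabilizing cost minus the square of a seminorm. Conversely, every semialgebraic seminorm occurs on a subspace of initial states, in discrete and in continuous time, even when $R=I$ and the Riccati equation has a stabilizing solution. A well-posed least squares problem can therefore have a nonquadratic value, require nonlinear feedback, and be NP-hard to solve. We also give a finite algebraic test for whether the limit of policy gradient is optimal among all inputs of a well-posed problem. For costs summed over several initial states, we give a necessary and sufficient condition for well-posedness.

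## I. Introduction

Since Kalman [1], least squares optimal control has rested on two facts: the optimal cost is quadratic in the initial state, and the optimal policy is linear. Willems [2] developed the indefinite theory for trajectories that are required to converge to zero. The *free-endpoint* problem, which has no such requirement, was taken up by Trentelman [3] and, in discrete time, by Ran and Trentelman [4]; see [5] for stabilizable systems and [6] for a recent application.

The results in [3]–[5] identify the optimal cost with a solution of the algebraic Riccati equation. They assume that this equation, or the corresponding inequality, has a negative semidefinite solution. That sign hypothesis makes the optimal cost finite and quadratic a priori [7], [8]. It is only a sufficient condition for finiteness, and [5] lists the search for an exact condition as open. These results do not describe a finite optimal cost when the hypothesis fails.

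The issue reappears in direct policy optimization [9], [10]. Bu and Mesbahi [11] prove that gradient, natural gradient and quasi-Newton updates converge to the best stabilizing gain $K_*$ for an indefinite cost. They observe that the cost can remain finite outside the stabilizing set. They also remark that the linear form of the policy is normally derived by dynamic programming. This raises two questions. If the problem has a finite value, when is $K_*$ optimal among all inputs? When it is not, must the solution still be linear?

This note answers both questions, with no sign hypothesis on Riccati solutions.

1. A finite value is always the stabilizing value minus the square of a seminorm (Theorem III.1).
2. Every semialgebraic seminorm arises in this way (Theorem IV.1). This is the main result. A nonquadratic value already occurs with two states and one input (§V).
3. For a well-posed problem, $K_*$ is optimal among all inputs exactly when an explicit system of homogeneous quadratic equations has no nonzero real solution (Theorem IV.3).
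4. If the costs of two or more initial states are added before taking the limit, well-posedness is equivalent to a frequency-domain inequality (Theorem IV.5).

Nonlinear policies are known to outperform linear ones under nonclassical information patterns [12]. Here there is one controller, the state is fully observed, and there is no noise. Nonquadratic solutions of linear-quadratic Bellman equations are also known, for instance in max-plus potential theory [13]. To our knowledge, they have not been shown to occur as the value of the free-endpoint problem.

Preliminaries are collected in §II. In §III we state the problem, derive the form of its value, and recall the assumption of [11]. The remaining theorems are in §IV, an example is in §V, and §VI concludes. The Appendix treats continuous time.

## II. Notation and Preliminaries

All problem data are real. We write $|\cdot|$ for the Euclidean norm, $\rho(\cdot)$ for the spectral radius, and $x^*$ for the conjugate transpose of a complex vector. A matrix is *Schur* if its spectral radius is less than one.

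A seminorm is *semialgebraic* if its graph is a semialgebraic set. Polyhedral seminorms are examples, and they approximate every seminorm uniformly on the unit ball.

We use two standard facts about a finite linear combination $c_k$ of sequences $k^d\lambda^k$ with $\lambda\ne0$. If $c\not\equiv0$, then $\limsup|c_k|^{1/k}$ is the largest $|\lambda|$ that occurs. If only terms $\lambda^k$ with $|\lambda|=1$ occur and $c_k\to0$, then $c\equiv0$.

The first lemma is a version of the classical reason why optimal costs are quadratic; compare [7].

**Lemma II.1.** *Let $J$ be a quadratic form on a real vector space, and let $\Pi$ be a linear map from this space onto $\mathbb R^p$. If $J$ is bounded below on every fibre of $\Pi$, then $y\mapsto\inf_{\Pi\tau=y}J(\tau)$ is a quadratic form.*

*Proof.* Let $\sigma$ be a linear right inverse of $\Pi$, and let $J(\cdot,\cdot)$ be the bilinear form of $J$. By hypothesis, $J\ge0$ on $\ker\Pi$, and the functional $J(\sigma y,\cdot)$ on $\ker\Pi$ is bounded with respect to $\sqrt J$. The infimum is $J(\sigma y)$ minus the squared dual norm of this functional. The dual norm is a Hilbert norm, and the functional is linear in $y$. ∎

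Given quadratic forms $p_1,\dots,p_N$ on $\mathbb R^m=\mathbb R\times\mathbb R^{m-1}$, put

$$\mathcal C=\{v=(a,b):\ |b|^2=a^2,\ p_1(v)=\dots=p_N(v)=0\},\tag{1}$$

$$h(w)=\max\{\langle w,v\rangle:\ v\in\mathcal C,\ |v|\le1\}.$$

Since $\mathcal C$ is a closed symmetric cone, $h$ is a seminorm and

$$\operatorname{dist}(w,\mathcal C)^2=|w|^2-h(w)^2.\tag{2}$$

**Lemma II.2.** *For every semialgebraic seminorm $\mu$ on $\mathbb R^d$, there are a cone of the form (1) and an injective linear map $\iota_0:\mathbb R^d\to\mathbb R^m$ with $h\circ\iota_0=\mu$.*

*Proof.* The set $\mathcal D=\{\eta:\langle\eta,z\rangle\le\mu(z)\text{ for all }z\}$ is compact, symmetric and semialgebraic, and $\mu(z)=\max_{\eta\in\mathcal D}\langle\eta,z\rangle$. Every closed semialgebraic set is a finite union of sets defined by finitely many nonstrict polynomial inequalities [14, Thm. 2.7.2]. Write $\mathcal D=\bigcup_l\{\eta:\psi_{li}(\eta)\ge0\text{ for all }i\}$. The equations

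$$\sigma_l^2=\sigma_l,\qquad \sum_l\sigma_l=1,\qquad \sigma_l\psi_{li}(\eta)=t_{li}^2$$

define a compact set that projects onto $\mathcal D$.

Introducing variables for intermediate products reduces all degrees to at most two and preserves compactness. One more variable places the set on a sphere of some radius $r$. Rescale to the unit sphere, call the resulting vector $b$, and homogenize the equations to degree two with a variable $a$.

As $(1,b)$ ranges over the resulting cone $\mathcal C$, the first $d$ coordinates of $rb$ range over $\mathcal D$. The unit vectors of $\mathcal C$ are $\pm(1,b)/\sqrt2$. Thus $\iota_0z=\sqrt2\,r\,(0,z,0)$ has the required property. ∎

## III. Problem Setup

Consider

$$x_{k+1}=Ax_k+Bu_k,\qquad J_T(x_0,u)=\sum_{k=0}^{T-1}\big(x_k^\top Qx_k+u_k^\top Ru_k\big),\tag{3}$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $Q,R$ are symmetric. Throughout, $(A,B)$ is controllable.

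We use the standard free-endpoint convention [3], [5]. An input is *admissible* if $J=\lim_TJ_T$ exists in $[-\infty,\infty]$, and

$$V(x)=\inf\{J(x,u):u\text{ admissible}\}.$$

The problem is *well posed* if $V(x)>-\infty$ for every $x$.

Call a trajectory *finite* if its state and input vanish from some time on. Let $V_0(x)$ be the infimum of $J$ over finite trajectories starting at $x$. Controllability gives $V\le V_0<\infty$. The same definitions apply to $\dot x=Ax+Bu$, with integrals in place of sums and locally square integrable inputs.

A policy is *linear* if the input sequence that it generates depends linearly on $x_0$. This covers static and time-varying gains, as well as linear dynamic controllers started at rest. If a linear policy has finite cost from every state, that cost is a limit of quadratic forms and hence is quadratic. So no linear policy is optimal from every state when $V$ is finite and not quadratic.

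### A. Analytical properties of the value function

For an indefinite cost, the sum of two finite-cost trajectories need not be admissible. Lemma II.1 therefore does not apply to $V$ directly. It does apply to one tail at a time.

**Theorem III.1 (Structure).** *For every well-posed problem, in discrete or continuous time, $V_0$ is a quadratic form, and there is a seminorm $\nu$ on $\mathbb R^n$ such that*

$$V(x)=V_0(x)-\nu(x)^2.\tag{4}$$

*Proof.* The finite trajectories form a vector space $\mathcal V_0$. Lemma II.1, applied to the initial-state map, shows that $V_0$ is quadratic.

Let $\tau\notin\mathcal V_0$ be a trajectory with finite cost. Every element $t\tau+\beta$ of $\mathbb R\tau\oplus\mathcal V_0$ is admissible with finite cost, and $J$ is a quadratic form on this space. The map sending $t\tau+\beta$ to its initial state and to $t$ is onto $\mathbb R^{n+1}$, by controllability. By Lemma II.1, the infimum of $J$ over the fibre of $(x,t)$ has the form

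$$V_0(x)+2t\,c^\top x+\gamma t^2.$$

This is at least $V(x)>-\infty$ for every $t$. Hence either $\gamma>0$, or $\gamma=0$ and $c=0$. In both cases the infimum over $t$ is $V_0(x)-(c_\tau^\top x)^2$ for some vector $c_\tau$.

Taking the infimum over $\tau$ gives (4) with $\nu(x)=\sup_\tau|c_\tau^\top x|$, where an empty supremum is zero. This supremum is finite by well-posedness, so it is a seminorm. ∎

### B. The assumption behind policy gradient and its consequences

In [11], the function $f(K)=\sum_{i=1}^nJ(z_i,-Kx)$ is minimized over stabilizing gains, where $z_1,\dots,z_n$ span $\mathbb R^n$. The convergence theorems there use the following hypothesis.

**Assumption 1.** *The function $f$ has a strict local minimizer $K_*$ among the stabilizing gains.*

Under Assumption 1, the value matrix $X_*$ of $K_*$ solves the Riccati equation, $G=R+B^\top X_*B\succ0$, and $K_*=G^{-1}B^\top X_*A$ [11, §III-B]. Put $A_*=A-BK_*$ and $\tilde u_k=u_k+K_*x_k$. Completing squares gives

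$$x_{k+1}=A_*x_k+B\tilde u_k,\qquad J_T=x_0^\top X_*x_0-x_T^\top X_*x_T+\sum_{k<T}\tilde u_k^\top G\tilde u_k.\tag{5}$$

**Remark III.2.** From any initial state, one can eventually coincide with any given square summable trajectory of (5), using an input $\tilde u$ of arbitrarily small $\ell^2$ norm. Indeed, apply $\tilde u=0$ for a long time, and then steer onto the given trajectory in $n$ steps. Taking the zero trajectory gives $V_0(x)=x^\top X_*x$. Thus $\nu(x)^2$ is exactly the suboptimality of the limit of policy gradient.

## IV. Global Optimality of Linear and Nonlinear Policies

We begin with the converse of Theorem III.1.

**Theorem IV.1 (Universality).** *Let $\mu$ be a semialgebraic seminorm on $\mathbb R^d$. There is a problem (3) with $R=I$, $(A,B)$ controllable and $(Q,A)$ detectable, together with an injective linear map $\iota:\mathbb R^d\to\mathbb R^n$, such that:*

*(a) Assumption 1 holds and the problem is well posed;*

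*(b) $V(\iota z)=(\iota z)^\top X_*(\iota z)-\mu(z)^2$ for every $z$;*

*(c) a time-invariant state feedback attains $V(x)$ for every $x$.*

*There is also a continuous-time problem with $B=R=I$ satisfying (a) and (b).*

In particular, if $\mu^2$ is not quadratic, then the feedback in (c) is nonlinear and no linear policy matches it.

The cost in the construction is the control energy of an unstable oscillator plus a telescoping term $q$. This term can be negative only while a scalar signal $y$ keeps its sign. Keeping that sign forever requires control energy, which makes the problem well posed. A growing trajectory has finite cost only if $q$ vanishes along its growing part, and this condition encodes the cone (1).

*Proof.* We treat discrete time here and continuous time in the Appendix. Take $\mathcal C$ and $\iota_0$ from Lemma II.2.

*Step 1: the system.* Put $L=N+3$, $P=2^L$ and $\kappa=P^{-4}$. Define

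$$g_2(v)=\tfrac12|v|^2,\qquad g_{j+2}(v)=\tfrac12|v|^2+\delta p_j(v)\quad(1\le j\le N),$$

with $\delta>0$ small enough that all these forms are positive definite. Then

$$\mathcal C=\{v=(a,b):\ g_j(v)=a^2\text{ for }2\le j\le L-1\}.$$

The state is $x_k=(w_{k-1},\dots,w_{k-2L})$, with $w_k\in\mathbb R^m$ and dynamics

$$w_k=-Pw_{k-L}+e_k.$$

This system is controllable from $e$. Let $v_k=Pw_k+w_{k-L}$, let $a_k$ be the first coordinate of $v_k$, and set

$$y_k=\sum_{j=1}^{L-1}2^ja_{k-j},\qquad q_k=\sum_{j=2}^{L-1}4^jg_j(v_{k-j})-2y_ky_{k-1}.$$

Thus $q_k$ is a fixed quadratic form in $x_k$.

Take the stage cost $|e_k|^2+\kappa(q_{k+1}-q_k)$. For fixed $x_k$, the quantity $q_{k+1}$ is affine in $e_k$. A substitution $u_k=e_k+\Gamma x_k$ therefore turns the stage cost into $x_k^\top Qx_k+|u_k|^2$ and preserves controllability. With $S_T=\sum_{0\le k<T}|e_k|^2$, we have

$$J_T=S_T+\kappa q_T-\kappa q_0.\tag{6}$$

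Define $X_*$ by

$$x_0^\top X_*x_0=(P^2-1)\sum_{j=1}^L|w_{-j}|^2-\kappa q_0.$$

Since $|e_k|^2-|v_k|^2=(P^2-1)(|w_{k-L}|^2-|w_k|^2)$, the stage cost equals

$$|v_k|^2+x_k^\top X_*x_k-x_{k+1}^\top X_*x_{k+1}.$$

Here $v_k=P(u_k+K_*x_k)$ for a gain $K_*$ whose closed loop, $w_k=-w_{k-L}/P$, is stable. Every other stabilizing gain has $v_0\ne0$ for at least one initial state $z_i$. Hence Assumption 1 holds.

*Step 2: well-posedness.* We claim that every admissible input satisfies

$$J\ge S_\infty-\kappa q_0.\tag{7}$$

If $y_Ty_{T-1}\le0$ for infinitely many $T$, then $q_T\ge0$ at those times, and (7) follows from (6).

Otherwise $y_k$ eventually has constant sign, so $|y_k|\le|y_k+Py_{k-L}|$ for large $k$. We have the identity

$$v_k+Pv_{k-L}=Pe_k+e_{k-L}.$$

It shows that, for $k\in\{T-1,T\}$, the number $y_k+Py_{k-L}$ is a linear combination of the first coordinates of $e_{T-2L},\dots,e_{T-1}$. The squares of the coefficients sum to $(P^2+1)\sum_{j=1}^{L-1}4^j\le P^4/2$. By Cauchy–Schwarz, for large $T$,

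$$q_T\ge-2|y_Ty_{T-1}|\ge-P^4(S_T-S_{T-2L}).$$

Thus $J_T\ge S_{T-2L}-\kappa q_0$. This proves (7), and with it (a).

*Step 3: free motions with zero cost.* Call $(\xi_k)_{k\ge-L}$ a *free motion* if $\xi_k=-P\xi_{k-L}$ for $k\ge0$. Along a free motion, for $k\ge L$, we have $v_k=(P-P^{-1})\xi_k$ and $y_{k+L}=-Py_k$, and $4^{-k}q_k$ is $L$-periodic. Call the motion *null* if this periodic sequence is zero.

We claim that a free motion is null exactly when it is supported on one residue class modulo $L$ and takes its values in $\mathcal C$.

Suppose that it is null. Then $y_ky_{k-1}\ge0$ for all large $k$. If $y$ had only finitely many zeros, it would eventually have constant sign, contradicting $y_{k+L}=-Py_k$. Choose a large $s$ with $y_s=0$. Since the $g_j$ are positive definite, $q_s=q_{s+1}=0$ forces

$$v_{s-1}=\dots=v_{s-L+1}=0.$$

So the motion is supported on the class of $s$.

For any free motion supported on this class, $y_s=0$ and $y_{s+j}=2^ja_s$ for $1\le j\le L-1$. Consequently

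$$q_s=q_{s+1}=0,\qquad q_{s+j}=4^j\big(g_j(v_s)-a_s^2\big)\quad(2\le j\le L-1).$$

Both directions of the claim follow.

*Step 4: the value.* Suppose that $J$ is finite. By (7), $e\in\ell^2$. Define

$$\xi_k=w_k+\sum_{i\ge1}(-P)^{-i}e_{k+iL},\qquad k\ge-L.\tag{8}$$

This is a free motion, and $w_k-\xi_k\to0$. By (6), $q_k$ converges along $w$. Hence the periodic sequence $4^{-k}q_k$ along $\xi$ tends to zero, so $\xi$ is null. Applying Cauchy–Schwarz to (8) gives

$$S_\infty\ge(P^2-1)\sum_{j=1}^L|w_{-j}-\xi_{-j}|^2.\tag{9}$$

Conversely, let $\xi$ be any null motion. Choose the input so that

$$w_k-\xi_k=-P^{-1}(w_{k-L}-\xi_{k-L}),\qquad k\ge0.\tag{10}$$

Summing a geometric series gives equality in (9). Moreover, $w$ and $\xi$ have the same $v_k$ for $k\ge0$, so $q_k=0$ for $k\ge L$. The input is therefore admissible, and (7) is also an equality.

It follows that $V(x_0)+\kappa q_0$ is the minimum of the right side of (9) over null motions. By Step 3 and (2),

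$$V(x_0)=x_0^\top X_*x_0-(P^2-1)\max_{1\le j\le L}h(w_{-j})^2.\tag{11}$$

To obtain (b), let $\iota z$ have $w_{-1}=\iota_0z/\sqrt{P^2-1}$ and all other blocks zero.

*Step 5: the optimal feedback.* For each $w$, fix a nearest point $\pi(w)\in\mathcal C$. Choose $u_k$ so that

$$w_k=\begin{cases}-P^{-1}w_{k-L}-(P-P^{-1})\,\pi(w_{k-L}),&\text{if }h(w_{k-L})=\max_{1\le j\le L}h(w_{k-j}),\\[2pt]-P^{-1}w_{k-L},&\text{otherwise.}\end{cases}$$

If the maximum in (11) is zero, this generates (10) with $\xi=0$, which is optimal.

Otherwise, let $w$ be the first block to which the upper rule is applied. It attains the maximum in (11), and $\pi(w)=h(w)\bar v$ for a unit vector $\bar v\in\mathcal C$. Its successor $w'$ satisfies, for every unit $v\in\mathcal C$,

$$\langle-w',v\rangle\le P^{-1}h(w)+(P-P^{-1})h(w)\langle\bar v,v\rangle\le Ph(w),$$

with equality throughout exactly when $v=\bar v$. Hence $w'$ strictly dominates the other blocks in $h$, and its unique nearest point in $\mathcal C$ is $-P\pi(w)$. By induction, the feedback generates (10) for a minimizing null motion. This proves (c).

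*Step 6: detectability.* Suppose that $Ax=\zeta x$ and $Qx=0$, with $x\ne0$ and $|\zeta|\ge1$. With $u=0$, all trajectories starting in the real span of $\operatorname{Re}x$ and $\operatorname{Im}x$ have zero cost. Their motions (8) form a shift-invariant vector space of null motions. By Step 3, a nonzero null motion plus its shift is not null, so this space is zero. All these trajectories therefore tend to zero, contradicting $|\zeta|\ge1$. ∎

**Corollary IV.2.** *For rational data, deciding whether $V(x)<x^\top X_*x$ is NP-hard. This holds even for well-posed problems with $R=I$ that satisfy Assumption 1.*

*Proof.* Given integers $c_1,\dots,c_d$, use in (1) the forms $db_i^2-a^2$ for $1\le i\le d$, and $a\sum_ic_ib_i$. Then $\mathcal C\ne\{0\}$ exactly when $\sum_i\pm c_i=0$ for some choice of signs. This is the NP-complete partition problem [15].

Steps 1–4 apply to any cone (1), and here they produce rational data of polynomial size. Take $w_{-1}=(1,0)$ and all other blocks zero. The gap in (11) is $(P^2-1)/2$ if a partition exists, and zero otherwise. ∎

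We next determine when the gap vanishes for a general problem. Under Assumption 1, put

$$W=\sum_{k\ge0}A_*^kBG^{-1}B^\top(A_*^\top)^k\succ0,\qquad H=W-WX_*W.$$

Let $\mathcal E$ be the range of $(A_*^\top)^n$, and define the real algebraic cone

$$\mathcal N=\{\eta\in\mathcal E:\ \eta^\top A_*^kH(A_*^\top)^k\eta=0\text{ for }0\le k<n^2\}.$$

**Theorem IV.3 (Optimality Test).** *Suppose that (3) is well posed and Assumption 1 holds. Then:*

*(a) $\nu(x)\ge\max\{\eta^\top x:\ \eta\in\mathcal N,\ \eta^\top W\eta\le1\}$;*

*(b) $K_*$ is optimal among all admissible inputs, from every initial state, if and only if $\mathcal N=\{0\}$;*

*(c) equality holds in (a) if every nonzero eigenvalue $\lambda$ of $A_*$ satisfies $|\lambda|>\rho(A_*)^2$.*

*Proof.* Let $F$ be the inverse of $A_*^\top$ on $\mathcal E$. For $\eta\in\mathcal E$, the sequence $(F^k\eta)^\top H(F^k\eta)$, $k\in\mathbb Z$, obeys a reversible linear recurrence of order at most $n^2$. It therefore vanishes identically exactly when $\eta\in\mathcal N$.

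Given $\eta_0\in\mathcal E$, put $\eta_k=F^k\eta_0$, and write a trajectory of (5) as

$$x_k=W\eta_k+s_k,\qquad \tilde u_k=G^{-1}B^\top\eta_{k+1}+r_k.\tag{12}$$

Since $W=A_*WA_*^\top+BG^{-1}B^\top$, we have $s_{k+1}=A_*s_k+Br_k$. We also have

$$\eta_{k+1}^\top BG^{-1}B^\top\eta_{k+1}=\eta_{k+1}^\top W\eta_{k+1}-\eta_k^\top W\eta_k,\qquad \eta_{k+1}^\top Br_k=\eta_{k+1}^\top s_{k+1}-\eta_k^\top s_k.$$

Substituting into (5) yields

$$J_T=\Lambda(x_0,\eta_0)+\sum_{k<T}r_k^\top Gr_k+\eta_T^\top H\eta_T+2\eta_T^\top(I-WX_*)s_T-s_T^\top X_*s_T,\tag{13}$$

where $\Lambda(x,\eta)=x^\top X_*x-2\eta^\top x+\eta^\top W\eta$.

If $\eta_0\in\mathcal N$, Remark III.2 lets us steer $s$ to zero with arbitrarily small $r$. Hence $V(x_0)\le\Lambda(x_0,\eta_0)$. Minimizing over the cone $\mathcal N$ proves (a), and with it the necessity of $\mathcal N=\{0\}$ in (b).

For the rest, we first show that *every finite-cost trajectory has a representation (12) with $r\in\ell^2$*. Use the inner product $\sum_k\alpha_k^\top G\beta_k$ on inputs. Consider the inputs supported in $[0,T)$ that steer (5) from zero to zero at time $T$. Let $r^{(T)}$ be the orthogonal projection of $\tilde u|_{[0,T)}$ onto this subspace.

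Subtracting $r^{(T)}$ from $\tilde u$ leaves the tail unchanged and lowers the cost by $\|r^{(T)}\|^2$. Hence $\|r^{(T)}\|^2\le J-V(x_0)$. The orthogonal remainder has the form

$$\tilde u_k-r^{(T)}_k=G^{-1}B^\top\eta^{(T)}_{k+1},\qquad \eta_k^{(T)}=A_*^\top\eta_{k+1}^{(T)}\quad(k<T).$$

For fixed $k\ge n$, the vectors $B^\top(A_*^\top)^j\eta_k^{(T)}$, $0\le j<n$, are thus bounded as $T\to\infty$. By controllability, so is $\eta_k^{(T)}$. A diagonal subsequence gives (12) with $r\in\ell^2$ and $\eta_k=A_*^\top\eta_{k+1}$ for all $k$. The latter relation implies $\eta_k\in\mathcal E$.

Since $A_*$ is Schur, $s\in\ell^2$ as well. Now (13) implies

$$\eta_T^\top H\eta_T=O(1+|\eta_T|).\tag{14}$$

Suppose that $\eta_0\ne0$. Keeping the leading terms of the Jordan expansion gives $\eta_k=k^d\varrho^k(\theta_k+o(1))$ with $\varrho>1$. Here $\theta_k=\varrho^{-k}F^k\theta_0$, and $\theta_0\ne0$ is a real vector that is a sum of eigenvectors of $F$ with eigenvalues of modulus $\varrho$. By (14), $\theta_k^\top H\theta_k\to0$, so this trigonometric sum vanishes identically. Thus $\theta_0\in\mathcal N$.

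Consequently, if $\mathcal N=\{0\}$, every finite-cost trajectory has $\eta_0=0$, and (13) gives $J\ge x_0^\top X_*x_0$. This proves (b).

Under the hypothesis of (c), every exponential in $\eta_T^\top H\eta_T$ has a base of modulus at least $\rho(A_*)^{-2}>\rho(F)$. Hence (14) forces $\eta_0\in\mathcal N$. By (13), the limit

$$\omega=\lim_T2\eta_T^\top(I-WX_*)s_T$$

exists. For any real $t$, use Remark III.2 to replace the tail of $(s,r)$ by that of $(ts,tr)$, keeping $x_0$ and $\eta$ fixed. This gives costs arbitrarily close to $\Lambda(x_0,\eta_0)+t\omega$. Well-posedness forces $\omega=0$. Hence $J\ge\Lambda(x_0,\eta_0)$, which proves (c). ∎

**Remark IV.4.** Suppose that the eigenvalues of $A_*$ have nonzero, distinct products $\lambda_i\lambda_j$, $i\le j$. Suppose also that $\theta^\top H\theta\ne0$ for every complex eigenvector $\theta$ of $A_*^\top$. Inspecting the coefficient of each $\lambda_i^{2k}$ then gives $\mathcal N=\{0\}$. Under these nondegeneracy conditions, well-posedness alone makes $K_*$ optimal among all inputs. The systems of Theorem IV.1 are resonant by design.

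Finally, the objective in [11] is a sum over initial states. For $M\ge2$ and $z_1,\dots,z_M\in\mathbb R^n$, put

$$\bar f=\inf\ \lim_{T\to\infty}\sum_{i=1}^MJ_T(z_i,u^{(i)}),$$

where only the limit of the sum is required to exist in $[-\infty,\infty]$. Oscillations of different summands may now cancel. This makes an exact test for finiteness possible.

**Theorem IV.5 (Summed Cost).** *Suppose that $R\succ0$ and that every eigenvalue of $A$ of modulus greater than one is $(Q,A)$-observable. Then $\bar f>-\infty$ if and only if*

$$x^*Qx+u^*Ru>0\quad\text{whenever }\ \zeta x=Ax+Bu,\ \ |\zeta|>1,\ \ 0\ne(x,u)\in\mathbb C^{n+m}.\tag{15}$$

*If (15) and Assumption 1 hold, then $\bar f=\sum_iz_i^\top X_*z_i$.*

The observability hypothesis loses no generality, since the unobservable subspace can be factored out. Willems proposed the nonstrict continuous-time form of (15) as a test for a nonpositive Riccati solution [2], and later showed that it is not sufficient for that purpose [16]. The continuation argument below is modeled on the homotopy method for integral quadratic constraints [17].

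*Proof.* *Necessity.* Regard two of the real trajectories as one complex trajectory, and steer the others to zero. Suppose that $(\zeta,x,u)$ violates (15). Steer the complex trajectory to $x$, and restart time there. If $x^*Qx+u^*Ru<0$, the trajectory $\zeta^k(x,u)$ has cost $-\infty$.

If equality holds, the hypotheses give $(Qx,Ru)\ne0$. By controllability, there is a finite complex trajectory $\beta_j=(\beta_j^x,\beta_j^u)$ starting at zero for which the numbers

$$\gamma_j=x^*Q\beta_j^x+u^*R\beta_j^u$$

are not all zero. A nonzero finite convolution maps the space of polynomials onto itself. So there is a polynomial $c$ with $\sum_j\gamma_j\bar\zeta^{\,j}c(k-j)=-1$ for all $k$.

Add to $\zeta^k(x,u)$ the exponentially decaying trajectory

$$\sum_{t=0}^kc(t)\,\bar\zeta^{-t}\beta_{k-t}.$$

For large $k$, the cross term in the stage cost equals $-2$, and the other terms tend to zero. The total cost is again $-\infty$.

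*Sufficiency.* The $M$ copies form one controllable system that satisfies (15) and has a positive definite input weight. We use the notation (3) for it.

Consider a trajectory with $\sup_TJ_T<\infty$. Since $R\succ0$,

$$\sum_{k\le T}|u_k|^2\le C\Big(1+\sum_{k\le T}|x_k|^2\Big).\tag{16}$$

The state therefore grows at most exponentially. Let $\lambda_0>0$ be the radius of convergence of $\sum_k\lambda^k|x_k|^2$. We claim that $\lambda_0\ge1$.

Suppose not, and fix a compact interval $\mathcal I\subset(0,1)$ with $\lambda_0$ in its interior. By (15) and compactness, there are $c_0,C_0>0$ such that

$$x^*Qx+u^*Ru\ge c_0|x|^2-C_0|\zeta x-Ax-Bu|^2$$

for all complex $x,u$, whenever $|\zeta|^{-2}=\lambda\in\mathcal I$.

Apply this to $\sum_{k<T}\zeta^{-k}(x_k,u_k)$, for which the residual is $\zeta x_0-\zeta^{1-T}x_T$, and average over the circle. With $E_T=\sum_{k<T}\lambda^k|x_k|^2$, we obtain

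$$\sum_{k<T}\lambda^k(J_{k+1}-J_k)\ge c_0E_T-C_1|x_0|^2-C_1(E_{T+1}-E_T),$$

where $C_1$ does not depend on $\lambda\in\mathcal I$.

The left side is a convex combination of $J_1,\dots,J_T$, so it is bounded above. For $\lambda>\lambda_0$ we have $E_T\to\infty$, and hence eventually

$$E_{T+1}\ge\Big(1+\frac{c_0}{2C_1}\Big)E_T.$$

However, $\limsup E_T^{1/T}=\lambda/\lambda_0$. This is a contradiction for $\lambda$ close to $\lambda_0$, and the claim follows.

By the claim and (16), the series $\sum_k\zeta^{-k}(x_k,u_k)$ converges for $|\zeta|>1$. If $x_0=0$, its sum satisfies the linear equation in (15). Parseval's identity then gives

$$(1-\lambda)\sum_{T\ge1}\lambda^{T-1}J_T\ge0\qquad(0<\lambda<1).$$

So $J_T$ cannot have a negative limit, and $V(0)=0$. Every state is reachable from zero, so the problem is well posed.

Under Assumption 1, a nonzero element of $\mathcal N$ would give, by (12) and (13) with $s=r=0$, an exponentially growing trajectory with constant $J_T$. This contradicts the claim. Theorem IV.3(b), applied to the $M$ copies, now gives the value. ∎

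## V. A Numerical Example

A nonquadratic value needs only two states and one input. Take

$$A=\begin{pmatrix}0&1\\-2&-1\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad Q=\begin{pmatrix}0&-3\\-3&-1\end{pmatrix},\qquad R=1.$$

The system is controllable and $Q$ is nonsingular. Direct substitution in the Riccati equation gives

$$X_*=\begin{pmatrix}3&-1\\-1&3\end{pmatrix},\qquad K_*=\begin{pmatrix}-\tfrac32&-1\end{pmatrix},\qquad G=4,\qquad \rho(A_*)=1/\sqrt2.$$

So Assumption 1 holds. Write $x_k=(a_k,a_{k+1})$ and $e_k=a_{k+2}+2a_k$. Then

$$J_T=\sum_{k<T}e_k^2+2a_Ta_{T+1}-2a_0a_1.$$

Either $a_Ta_{T+1}\ge0$ infinitely often, or the signs of $a_k$ eventually alternate. In the second case $|a_{k+2}|\le|e_k|$ for large $k$, so $2|a_Ta_{T+1}|\le e_{T-2}^2+e_{T-1}^2$. In both cases, every admissible input satisfies

$$J\ge\sum_ke_k^2-2a_0a_1.$$

If $J$ is finite, the limits $\alpha=\lim(-2)^{-t}a_{2t}$ and $\beta=\lim(-2)^{-t}a_{2t+1}$ exist. Convergence of $a_Ta_{T+1}$ forces $\alpha\beta=0$. By Cauchy–Schwarz, $\alpha=0$ requires energy at least $3a_0^2$, and $\beta=0$ requires at least $3a_1^2$. Either bound is approached by driving one subsequence to zero over a long horizon and leaving the other unforced. Therefore

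$$V(a_0,a_1)=3\min(a_0^2,a_1^2)-2a_0a_1,\qquad \nu(x)=\sqrt3\,\|x\|_\infty.$$

This agrees with Theorem IV.3(c), since $W=I/3$ and $\mathcal N$ is the union of the two coordinate axes.

For a linear policy with finite cost from every state, $\alpha$ and $\beta$ are linear in $x_0$, so one of them vanishes identically. For a standard Gaussian initial state, the infimum of $\mathbb E[J]$ is thus as follows.

| Policy class | Infimum |
|---|---|
| Stabilizing gains (policy gradient) | $6$ |
| Linear policies with finite cost | $3$ |
| All policies | $3(1-2/\pi)\approx1.09$ |

## VI. Concluding Remarks

We have described the value of the free-endpoint least squares problem for controllable systems, assuming only that it is finite. Its gap to the stabilizing value is a squared seminorm. Restricted to subspaces, the seminorms that occur include all semialgebraic ones, and so are dense among all seminorms. The sign hypothesis of [3]–[5] therefore cannot be replaced by well-posedness. Under Assumption 1, Theorem IV.3 identifies exactly the well-posed problems on which policy gradient reaches the unrestricted optimum.

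Some questions are not settled here. The explicit formula for $\nu$ is proved only under the spectral condition of Theorem IV.3(c), and we do not know whether $\nu$ is always semialgebraic. Condition (15) characterizes finiteness of the summed cost. For a single real trajectory it is only sufficient: the example in §V is well posed and violates it at $\zeta=i\sqrt2$.

## Appendix

### A. Universality in Continuous Time

We prove the last assertion of Theorem IV.1. Take $\mathcal C$ and $\iota_0$ from Lemma II.2.

*The system.* Put

$$\varphi(t)=\big(\cos t,\ \sin t,\ \cos3t,\ \sin3t,\ \dots,\ \cos(2N+1)t,\ \sin(2N+1)t\big).$$

On $\mathbb R^{2N+2}\otimes\mathbb R^m$, let $D$ be the skew-symmetric generator that rotates the coordinate pairs of the first factor at frequencies $1,3,\dots,2N+1$. Then

$$\exp(tD)\big(\varphi(0)\otimes v\big)=\varphi(t)\otimes v,\qquad \exp(\pi D)=-I.$$

Consider the $2N+1$ functions $\sin t\cos2jt$ for $0\le j\le N$, and $\sin t\sin2jt$ for $1\le j\le N$. They are linearly independent, lie in the span of the coordinates of $\varphi$, and vanish at zero. They therefore determine linear maps $c_j,s_j$ into $\mathbb R^m$ with

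$$c_j(\varphi(t)\otimes v)=(\sin t\cos2jt)\,v,\qquad s_j(\varphi(t)\otimes v)=(\sin t\sin2jt)\,v.$$

The common kernel of these maps is $\varphi(0)\otimes\mathbb R^m$.

Let $y(x)$ be the first coordinate of $c_0(x)$, and write $p_j(\cdot,\cdot)$ for the bilinear form of $p_j$. Define $q=Z-y^2$, where

$$Z=\frac1{2N+2}\Big(\sum_{j=0}^N|c_j|^2+\sum_{j=1}^N|s_j|^2\Big)+\delta\sum_{j=1}^Np_j(c_0,c_j).$$

For small $\delta>0$, the form $Z$ is positive semidefinite with kernel $\varphi(0)\otimes\mathbb R^m$. Moreover, for $v=(a,b)$,

$$q(\varphi(t)\otimes v)=\sin^2t\,\Big(\tfrac12|v|^2-a^2+\delta\sum_{j=1}^Np_j(v)\cos2jt\Big).\tag{17}$$

Take the dynamics $\dot x=(I+D)x+e$ and the running cost $|e|^2+\kappa\frac{d}{dt}q(x)$. Completing the square in $e$ gives a problem with $B=R=I$. Since

$$|e|^2=|e+2x|^2-\tfrac{d}{dt}\big(2|x|^2\big),$$

the feedback $e=-2x$ is the unique optimal stabilizing gain, and $x^\top X_*x=2|x|^2-\kappa q(x)$.

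*Well-posedness.* Put $S_T=\int_0^T|e|^2dt$ and $y(t)=y(x(t))$. Variation of constants gives

$$\big(y(T)+\exp(\pi)\,y(T-\pi)\big)^2\le C(S_T-S_{T-\pi}),$$

where $C$ does not depend on $\kappa$. Choose $\kappa=1/C$.

If $y$ has arbitrarily large zeros, then $q\ge0$ at those times. Otherwise $y$ eventually has constant sign, and $\kappa q(x(T))\ge-(S_T-S_{T-\pi})$ for large $T$. In both cases, every admissible input satisfies $J\ge S_\infty-\kappa q(x_0)$.

*The value.* If $J$ is finite, then $e\in L^2$. Hence $\xi=\lim_t\exp(-t(I+D))x(t)$ exists, and $S_\infty\ge2|\xi-x_0|^2$ by Cauchy–Schwarz. Since $q(x(t))$ converges, the periodic function $q(\exp(tD)\xi)$ tends to zero, so it vanishes identically. Let $\mathcal Z$ be the cone of all $\xi$ with this property.

Conversely, for $\xi\in\mathcal Z$, one can join the free motion $\exp(t(I+D))\xi$ at time $T$ with energy $2|\xi-x_0|^2/(1-\exp(-2T))$. No cost accrues afterwards. Thus

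$$V(x)=2\operatorname{dist}(x,\mathcal Z)^2-\kappa q(x).$$

For $\xi\in\mathcal Z$, the continuous function $y(\exp(tD)\xi)$ changes sign under $t\mapsto t+\pi$, so it has a zero $t_0$. There $Z$ vanishes as well, so $\exp(t_0D)\xi=\varphi(0)\otimes v$ for some $v$. By (17), the orbit of such a point lies in $\mathcal Z$ exactly when $v\in\mathcal C$. Therefore

$$\mathcal Z=\{\varphi(t)\otimes v:\ t\in\mathbb R,\ v\in\mathcal C\}.$$

Since $|\varphi(t)|^2=N+1$ for all $t$, we obtain

$$\nu\big(\varphi(0)\otimes w\big)^2=2(N+1)\,h(w)^2.$$

The choice $\iota z=\varphi(0)\otimes\iota_0z/\sqrt{2(N+1)}$ proves (b). ∎
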